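# Boundary flux driven by the dynamic pressure in a plane periodic channel: a Hamilton–Jacobi equation on the outlet

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what becomes of the dynamic pressure boundary condition, and of the flux that it drives, as the viscosity $\nu$ tends to zero. We consider isothermal flow through a plane periodic channel without no-slip walls. The initial flow and the dynamic pressure at the inlet are uniform, the pressure drop $f(t,x)$ is smooth, and the through-flow exceeds an absolute multiple of $(\sup|f_x|)^{1/2}$. We prove that the velocity converges strongly to a potential flow. On the outlet its potential is the viscosity solution of $\varphi_t+\frac12\varphi_x^2=f$. Convergence continues after shocks have formed and the limiting velocity has become unbounded. For fixed $\nu$ and eventually stationary $f$, we prove that the flux grows at a rate equal to the lowest eigenvalue of $-2\nu^2\partial_x^2+f$, provided that this eigenvalue is positive and the initial flux is large enough.

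## 1. Introduction

Flows with zero tangential velocity and prescribed dynamic pressure on the open part of the boundary have been studied by many authors, for example in [2–5]. In [1], Kim and Alekseev take this pressure as a control for the Boussinesq system, with a weighted boundary flux in the cost functional. These works concern a fixed viscosity.

The inviscid limit with inflow and outflow has been studied for prescribed normal velocity. In [6–8], boundary layers are constructed for Dirichlet data around smooth Euler flows. In [9], the dissipation at the outlet is estimated when the Euler flow is $C^1$. In [10], permeable walls with a Navier condition are treated. In [11], a Burgers equation appears on an impermeable wall for a different system, the hydrostatic equations with horizontal viscosity. We know of no earlier identification of the inviscid limit under the dynamic pressure condition.

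In this paper we ask whether the boundary condition of [1] survives that limit, and what flux a given control then produces. Let $\mathbb T=\mathbb R/\mathbb Z$ and $\Omega=\mathbb T\times(0,1)$, with inlet $y=1$ and outlet $y=0$. Write the velocity as $z=(u,-q)$, so that $z_n=q$ on the outlet. The state equation is

$$
\begin{cases}
z_t-\nu\Delta z+(z\cdot\nabla)z=-\nabla p,\quad \operatorname{div}z=0 &\text{in }\Omega,\\
u=0,\quad p+\frac12|z|^2=0 &\text{on }y=1,\\
u=0,\quad p+\frac12|z|^2=-f(t,x) &\text{on }y=0,\\
z=(0,-Q_0) &\text{for }t\le0 .
\end{cases}\tag{1.1}
$$

Throughout, $Q_0$ is a constant, $f\in C^\infty(\mathbb R\times\mathbb T)$ vanishes for $t\le0$, and
$$S:=\sup|f_x|<\infty .$$
This is the system of [1] with zero temperature, except that the no-slip part of the boundary is absent. If $f$ is even in $x$, it also describes flow through a rectangle with free-slip side walls. The total flux and the flux functional are

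$$Q(t)=\int_{\mathbb T}q(t,x,0)\,dx,\qquad J=\int_0^T\!\!\int_{\mathbb T}r\,z_n\,dx\,dt,\qquad r\in L^2 .$$

The limit is described by

$$\varphi^0(t,x)=Q_0+\min_{\xi(t)=x}\int_0^t\Big(\tfrac12\dot\xi^2+f(s,\xi)\Big)ds,\qquad Q^0(t)=\int_{\mathbb T}\varphi^0\,dx, \tag{1.2}$$

with $\varphi^0=Q_0$ for $t\le0$. This is the viscosity solution of $\varphi_t+\frac12\varphi_x^2=f$; see [12].

Theorem 5.1 assumes that $Q^0>A\sqrt S$ on $[0,T]$, where $A$ is an absolute constant. It states that $z$ converges to the gradient of the harmonic function equal to $\varphi^0$ on the outlet and to $0$ on the inlet. The two outlet conditions in (1.1) are replaced by the single condition $p+\frac12z_n^2=-f$. The slip velocity on the outlet is the entropy solution of a forced Burgers equation, and $T$ may exceed the time at which shocks form.

Theorem 6.1 concerns fixed $\nu$, eventually stationary $f$ and large $Q_0$. It identifies $\lim Q(t)/t$ with the lowest eigenvalue of $-2\nu^2\partial_x^2+f$ when that eigenvalue is positive. For the Stokes system the limit would be the mean value of $f$.

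The mechanism is that the dynamic pressure prescribes the total flux of vorticity through the boundary. Vorticity therefore cannot leave with the fluid, and it collects in a sheet on the outlet. To keep the sheet there we need a lower bound on $q$, which is essentially a singular integral of the strength of the sheet. We obtain this bound from an approximate semiconcavity, proved at all scales above the viscous one.

Two known ideas are used in that step. The first is that one entropy inequality selects the viscosity solution of the Burgers problem. This is due to Panov [13] and to De Lellis, Otto and Westdickenberg [14], and it was made quantitative by Lamy and Otto [15]. Lemma 4.2 is a result of this kind. The second is to transfer regularity from a limit equation scale by scale, as in homogenization [16, 17].

We do not treat no-slip walls, three dimensions or weak through-flow.

## 2. Preliminaries

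**Lemma 2.1.** *Problem (1.1) has a unique smooth solution for all $t$, and*
$$\tfrac12\tfrac{d}{dt}\|z\|_{L^2}^2+\nu\|\nabla z\|_{L^2}^2=\int_{y=0}fz_n\,dx. \tag{2.1}$$

*Proof.* This is the usual two-dimensional theory [18, Ch. III], and we record why it applies. Expand $u$ in sines and $q$ in cosines of $y$. Then $\|\operatorname{rot}z\|_{L^2}=\|\nabla z\|_{L^2}$, and the Stokes operator is $-\Delta$ with the conditions $u=q_y=0$. The projection onto solenoidal fields is $I-\nabla\Delta_D^{-1}\operatorname{div}$, where $\Delta_D$ is the Dirichlet Laplacian. It is bounded on every $H^k$.

The boundary datum acts as the smooth body force $\nabla Pf$, with $P$ defined below. The term $\operatorname{rot}z\times z$ is orthogonal to $z$, and its $L^2$ norm is at most $C\|z\|_{L^2}^{1/2}\|z\|_{H^1}\|z\|_{H^2}^{1/2}$. Galerkin's method therefore gives a unique global strong solution satisfying (2.1). All compatibility conditions hold because $f=0$ for $t\le0$. Differentiation in $t$ and elliptic regularity give smoothness. □

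**Scaling.** Given a velocity unit $m>0$, replace $(t,x,y,z,f)$ by $(m^2t/\nu,\ mx/\nu,\ my/\nu,\ z/m,\ f/m^2)$. We obtain (1.1) with viscosity $1$ in
$$\Omega_L=(\mathbb R/L\mathbb Z)\times(0,L),\qquad L=m/\nu .$$
In $\Omega_L$, the symbol $Q(t)$ denotes the mean of $q$ over $x$. Periodic functions are regarded as functions of $x\in\mathbb R$. We write $Pg$ for the bounded harmonic function in $\mathbb R\times(0,L)$ equal to $g$ on $y=0$ and to $0$ on $y=L$.

**Exact identities.** The following hold in $\Omega_L$ for any $L$ and $\nu$. Put $\omega=u_y+q_x$ and $H=p+\frac12|z|^2$. Then $u_x=q_y$ and
$$u_t-q\omega+H_x=\nu\omega_y,\qquad q_t+u\omega-H_y=\nu\omega_x. \tag{2.2}$$
Consequently
$$\omega_t+(u\omega)_x-(q\omega)_y=\nu\Delta\omega,\qquad 
\nu\omega_y+q\omega=\begin{cases}-f_x,&y=0,\\ 0,&y=L.\end{cases}\tag{2.3}$$
Define
$$\Phi=\int_y^Lq\,dy',\qquad G=\int_y^L\omega\,dy',\qquad \varphi=\Phi|_{y=0},\qquad \gamma=\varphi_x=G|_{y=0},\qquad \Psi=\Phi-P\varphi .$$
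The mean of $\varphi$ is $LQ$, and
$$z=\nabla P\varphi+\nabla\Psi-(G,0),\qquad \Delta\Psi=G_x,\qquad \Psi|_{y=0,L}=0. \tag{2.4}$$
Integrating (2.3) from $y$ to $L$ gives
$$G_t-qG_y-\nu\Delta G=-\partial_x\int_y^Lu\omega\,dy'. \tag{2.5}$$
Integrating the second equation of (2.2) over $(0,L)$ gives
$$\varphi_t-\nu\varphi_{xx}=f-F,\qquad F=\int_0^Lu\omega\,dy. \tag{2.6}$$
Insert $u=\Phi_x-G$ and $\omega=-G_y$ in $F$ and integrate by parts. The result is
$$\varphi_t+\tfrac12\varphi_x^2=f+\nu\varphi_{xx}+E,\qquad E=\int_0^LGq_x\,dy. \tag{2.7}$$

Finally, the map $g\mapsto-\partial_yPg|_{y=0}$ has symbol $k\coth(Lk)$. Hence
$$-\partial_yPg(x,0)=\frac{g(x)}L+\int_0^\infty\big[2g(x)-g(x+h)-g(x-h)\big]\frac{\pi\,dh}{4L^2\sinh^2(\pi h/2L)} .\tag{2.8}$$
The kernel is positive and at most $1/(\pi h^2)$.

Below, $C$ denotes absolute constants. Hölder norms include the supremum norm.

**Lemma 2.2.** *Let $L\ge2$.*

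*(i) If $\|G(\cdot,y)\|_{C^{1/4}(\mathbb R)}\le ae^{-y}$ for all $y$, then $|\nabla\Psi|\le Ca/(1+y)$.*

*(ii) If $\|\gamma\|_{C^{1/2}(\mathbb R)}\le a$, then $|\nabla P\varphi(x,y)-\nabla P\varphi(x_0,0)|\le Ca(1+|x-x_0|+y)$.*

*(iii) Let $|\gamma|\le a$. Let $\chi(x)$ be $1$-Lipschitz and supported in an interval of length $R\ge2$. Then*
$$\iint\chi^2e^{-y}|\nabla P\gamma|^2dx\,dy\le C\int\chi^2\gamma_x^2\,dx+Ca^2R\,(\log^2R+R^2/L^2).$$

*Proof.* The Green function of the strip is
$$\mathcal G(X,X')=\frac1{4\pi}\log\frac{\cosh\frac{\pi(x-x')}L-\cos\frac{\pi(y+y')}L}{\cosh\frac{\pi(x-x')}L-\cos\frac{\pi(y-y')}L},$$
and it satisfies $|\nabla_X\nabla_{X'}\mathcal G|\le C|X-X'|^{-2}$. In particular the kernel of $\nabla P$ is bounded by $C/((x-x')^2+y^2)$.

(i) In the representation of $\nabla\Psi(x,y)$, integrate by parts in $x'$ and subtract $G(x,y')$ from $G(x',y')$. This gives
$$|\nabla\Psi|\le Ca\int_0^Le^{-y'}\min\big(|y-y'|^{-3/4},|y-y'|^{-1}\big)dy'\le \frac{Ca}{1+y}.$$

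(ii) The same subtraction, with $P1=1-y/L$, gives $|\nabla^2P\varphi|\le C|\nabla P\gamma|\le Cay^{-1/2}$. Integrate along two vertical segments joined by a horizontal segment at height $1$.

(iii) For each $y$, the symbol of $\nabla P$ is bounded by $C(|k|+1/L)$. Hence
$$\|\nabla P(\chi\gamma)(\cdot,y)\|_{L^2}^2\le C\|\chi\gamma_x\|_{L^2}^2+Ca^2R(1+R^2/L^2).$$
Moreover,
$$|\chi\nabla P\gamma-\nabla P(\chi\gamma)|\le Ca\int_{\mathbb R}\frac{\min(|s|,R)}{s^2+y^2}\,ds\le Ca\log(2+R/y).$$
Use the second bound on the support of $\chi$, and integrate against $e^{-y}$. □

## 3. Estimates of the outlet layer

In this section $\nu=1$ and $L\ge2$. We assume that
$$q\ge4,\qquad|\gamma|\le\varepsilon,\qquad|f_x|\le\varepsilon\qquad\text{for }t\le T, \tag{3.1}$$
where $\varepsilon\le\varepsilon_0$ and $\varepsilon_0$ is a small absolute constant. No upper bound on $q$ is assumed, because the limiting velocity is unbounded at a shock.

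**Lemma 3.1.** *For $t\le T$,*
$$|u|+\int_0^L|\omega|\,dy+e^{2y}|G|+(1+y)|\nabla\Psi|\le C\varepsilon,\qquad|\omega|\le C\varepsilon(1+1/y)e^{-2y}.$$

*Proof.* Put
$$N(t)=\sup_{s\le t,\ x_0\in\mathbb R}\int_0^L\|\omega(s,\cdot,y)\|_{C^{1/2}[x_0-1,x_0+1]}\,dy .$$
This function is continuous and vanishes for $t\le0$. Suppose that $|u|\le1$ up to some time $t\le T$, and write $N=N(t)$.

*Step 1: bounds in terms of $N$.* Let $0\le\eta\le1$ be a cutoff that is nondecreasing in $y$ and vanishes near $y=0$. Multiply (2.3) by $j|\omega|^{j-2}\omega\eta^2$, with $j\ge2$. On the right-hand side, $q$ occurs only in the terms
$$-\int q(\eta^2)_y|\omega|^j\quad\text{and}\quad(1-j)\int_{y=L}q\eta^2|\omega|^j ,$$
both of which are nonpositive. Thus $W=|\omega|^{j/2}$ satisfies
$$\frac d{dt}\int\eta^2W^2+\int\eta^2|\nabla W|^2\le C\int(|\eta_t|+|\eta_x|+|\nabla\eta|^2)W^2 .$$
Moser's iteration [19], with cutoffs of this kind and in its $L^1$ form, gives for $0<r\le\frac12$
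$$\sup_{y\ge2r}|\omega(t,x_0,y)|\le Cr^{-4}\int_{t-r^2}^t\int_{|x-x_0|<r}\int_0^L|\omega|\le CN/r .$$
The same bound holds at earlier times.

Since $q\ge4$, the function $e^{-2y}$ is a supersolution of (2.3) and of its condition at $y=L$. Comparison in $y\ge1$ therefore yields
$$|\omega|\le CN(1+1/y)e^{-2y},\qquad |G|\le CNe^{-2y}, \tag{3.2}$$
where for $y\le1$ we used $|G|\le N$. Also $\|G(\cdot,y)\|_{C^{1/2}}\le CN$. By interpolation, $\|G(\cdot,y)\|_{C^{1/4}}\le CNe^{-y}$. Now (2.4) and Lemma 2.2(i),(ii) give
$$|u|+(1+y)|\nabla\Psi|\le CN,\qquad|q(x,y)-q(x_0,0)|\le CN(1+|x-x_0|+y). \tag{3.3}$$

*Step 2: a one-dimensional propagator.* Take $x_0=0$ and $V(s)=q(s,0,0)\ge4$. Let $\kappa(s,y',y)$ be the fundamental solution, from time $s$ to time $t$, of $h_t=(h_y+Vh)_y$ with zero flux at $y=0,L$. Then $\kappa\ge0$ and $\int\kappa\,dy=1$. With $\sigma=t-s$, we claim that
$$\int|\kappa_{y'}|\,dy\le\sigma^{-1/2}\quad(\sigma>0),\qquad\int|\kappa_{y'}|\,dy\le e^{y'+1-\sigma}\quad(\sigma\ge1). \tag{3.4}$$

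By duality it suffices to bound $\theta_y$, where $\theta_\sigma=\theta_{yy}-V\theta_y$, $\theta_y=0$ at both ends, and $|\theta|\le1$. The maximum principle gives $\theta^2+2\sigma\theta_y^2\le1$, which proves the first bound. The derivative $\theta_y$ solves the same equation with zero boundary values, and $e^{y+1-\sigma}$ is a supersolution. This proves the second bound.

*Step 3: the bound for $N$.* For $\sigma_0\ge1$, Duhamel's formula for (2.3) reads
$$
\begin{aligned}
\omega(t,\cdot,y)={}&e^{\sigma_0\partial_x^2}\Big[\kappa(s,0,y)\gamma+\int\kappa_{y'}G\,dy'\Big]_{s=t-\sigma_0}\\
&+\int_{t-\sigma_0}^te^{(t-s)\partial_x^2}\Big[\kappa(s,0,y)f_x-\partial_x\!\int\kappa\,u\omega\,dy'-\int\kappa_{y'}(q-V)\omega\,dy'\Big]ds .
\end{aligned}
$$
By (3.2) and (3.4), the first line has norm at most $C\varepsilon+Ce^{-\sigma_0}N$ in $L^1_yC^{1/2}_x$.

For the second line, (3.2), (3.3) and the definition of $N$ give
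$$\int_0^L\sup_{|x-n|\le1}\big(|u|+|q-V|\big)|\omega|\,dy\le CN^2(1+|n|),\qquad n\in\mathbb Z .$$
For $\sigma\le\sigma_0$ and $i=0,1$, the heat kernel satisfies
$$\|\partial_x^ie^{\sigma\partial_x^2}h\|_{C^{1/2}[-1,1]}\le C(\sigma_0)\,\sigma^{-i/2-1/4}\sum_ne^{-|n|}\sup_{|x-n|\le1}|h| .$$
Together with (3.4), this leaves at worst the integrable singularity $\sigma^{-3/4}$. The same estimates hold for every $x_0$ and every earlier time. Hence
$$N\le C\varepsilon+Ce^{-\sigma_0}N+C(\sigma_0)(\varepsilon+N^2).$$
Fixing $\sigma_0$ large, we get $N\le C_*(\varepsilon+N^2)$. If $\varepsilon_0$ is small, continuity and (3.3) show that $N\le2C_*\varepsilon$ and $|u|\le\frac12$ up to time $T$. The lemma follows from (3.2) and (3.3). □

Put $D=\int_0^Le^{-y}q_x^2\,dy$. The error in (2.7) satisfies
$$E^2\le D\int_0^Le^yG^2dy\le C\varepsilon^2D. \tag{3.5}$$

**Lemma 3.2.** *Let $\chi(t,x)$ be defined for $t\le T$ and Lipschitz, with $|\chi_t|,|\chi_x|\le1$. Suppose that it is supported in a rectangle of duration $\tau\ge1$ and width $R\ge2$. It need not vanish at $t=T$. Then*
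$$\iint\chi^2D\le C\mathcal Z,\qquad \mathcal Z:=\iint\chi^2\gamma_x^2+\varepsilon^2\tau R\,(\log^2R+R^2/L^2).$$

*Proof.* Let $\rho=e^y-1$. Suppose that $h_t-qh_y-\Delta h=b_x+c$ and $h|_{y=L}=0$. Multiply by $2\chi^2\rho h$ and integrate by parts, using $q_y=u_x$. The transport term becomes
$$\chi^2e^yqh^2-\rho u\,\partial_x(\chi^2h^2).$$
The diffusion term becomes
$$2\chi^2\rho|\nabla h|^2-\chi^2e^yh^2+4\chi\chi_x\rho hh_x,$$
together with the boundary term $-\chi^2h^2|_{y=0}$. The term at $t=T$ is nonnegative. Since $q\ge4$ and $|u|\le1$, Young's inequality gives
$$
\begin{aligned}
\iiint\chi^2(e^yh^2+\rho|\nabla h|^2)\le{}& C\iint\chi^2h^2|_{y=0}+C\iiint_{\operatorname{supp}\chi}\rho h^2\\
&+C\iiint\chi^2(\rho b^2+\rho^2e^{-y}c^2).
\end{aligned}\tag{3.6}
$$

First take $h=G$. By (2.5) and Lemma 3.1, we have $c=0$ and $|b|\le C\varepsilon^2e^{-2y}$. Apply (3.6) with cutoffs of unit size and sum over a covering of the rectangle. For $K=G_x$ we obtain
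$$\iiint_{\operatorname{supp}\chi}\rho K^2\le C\varepsilon^2\tau R. \tag{3.7}$$

Next take $h=K$. Differentiating (2.5) gives
$$K|_{y=0}=\gamma_x,\qquad b=\int_y^L(uK_y-u_x\omega)\,dy',\qquad c=-q_x\omega .$$
Set
$$\mathcal X=\iiint\chi^2e^{-y}(u_x^2+q_x^2),\qquad \mathcal Y=\iiint\chi^2(e^yK^2+\rho|\nabla K|^2).$$
Lemma 3.1 gives $\rho|\omega|\le C\varepsilon e^{-y}$. Since $\rho'=e^y$ and $\rho(0)=0$, integration by parts gives Hardy's inequality
$$\int_0^Le^y\Big(\int_y^Lg\Big)^2dy\le4\int_0^L\rho^2e^{-y}g^2\,dy .$$
Thus the last integral in (3.6) is at most $C\varepsilon^2(\mathcal X+\mathcal Y)$. With (3.7), we get
$$\mathcal Y\le C\mathcal Z+C\varepsilon^2(\mathcal X+\mathcal Y).$$

Finally, test $\Delta\Psi_x=K_x$ with $\chi^2\Psi_x$ and use $|\Psi_x|\le C\varepsilon/(1+y)$. This gives
$$\iiint\chi^2|\nabla\Psi_x|^2\le C\mathcal Y+C\varepsilon^2\tau R .$$
Since $z_x=\nabla P\gamma+\nabla\Psi_x-(K,0)$, Lemma 2.2(iii) yields $\mathcal X\le C(\mathcal Y+\mathcal Z)$. For small $\varepsilon_0$, it follows that $\mathcal X+\mathcal Y\le C\mathcal Z$. □

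## 4. Uniform estimates for the state equation

We still take $\nu=1$ and $L\ge2$, but now use units in which the sheet has strength at most one. Let $|f_x|\le\delta/L$, with $0<\delta\le1$. In Lemmas 4.1–4.3 we assume that
$$|\gamma|\le1,\qquad q\ge4\lambda\qquad\text{for }t\le T, \tag{4.1}$$
where $\lambda$ exceeds a large absolute constant. The constants $C$ do not depend on $\delta,\lambda,L,T$ or $Q_0$.

Rescaling with velocity unit $\lambda$ gives (3.1) with $\varepsilon=1/\lambda$. Lemma 3.1 therefore implies
$$|u|+|F|\le C,\qquad|z-\nabla P\varphi|\le C/(1+\lambda y). \tag{4.2}$$
By (2.6), $\gamma_t-\gamma_{xx}=f_x-F_x$. Duhamel's formula on unit time intervals then gives
$$|\gamma(t,x)-\gamma(s,x')|\le C\big(|x-x'|^{1/2}+|t-s|^{1/4}\big). \tag{4.3}$$

Call $R$ *admissible* if $1\le R\le\min(L^{21/20},L/\delta)$. Let $R$ be admissible, and let $\chi$ be $C$-Lipschitz and supported in a square of side $CR$ in $\{t\le T\}$. Apply (3.5) and Lemma 3.2 to a multiple of $\lambda\chi$ in the rescaled variables. There the rectangle has duration $C\lambda^2R$ and width $C\lambda R$. Scaling back, we find
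$$
\begin{aligned}
\iint\chi^2E^2&\le\frac C{\lambda^2}\Big(\iint\chi^2\gamma_x^2+R^2\log^2(\lambda R)+\frac{R^4}{L^2}\Big)\\
&\le\frac C\lambda\Big(\iint\chi^2\gamma_x^2+R^{11/5}\Big).
\end{aligned}\tag{4.4}
$$
Write $e=\gamma_x+E$, so that (2.7) becomes
$$\varphi_t+\tfrac12\gamma^2=f+e. \tag{4.5}$$

**Lemma 4.1.** *Let $R$ be admissible. On every square of side $CR$ in $\{t\le T\}$,*
$$\iint\gamma_x^2\le CR,\qquad\iint E^2\le CR/\lambda .$$

*Proof.* Let $\chi$ be a cutoff for the square, with $|\chi_t|+|\chi_x|\le C/R$. Differentiate (4.5) in $x$ and multiply by $\chi^2\gamma$. Since $|\gamma|\le1$ and $\delta R\le L$,
$$\iint\chi^2\gamma_x(\gamma_x+E)\le CR+C\|\chi e\|_{L^2}.$$
Applying (4.4) to $R\chi$ gives $\iint\chi^2E^2\le C\lambda^{-1}(\iint\chi^2\gamma_x^2+R^{1/5})$. For large $\lambda$, both assertions follow. □

Define the Hopf–Lax operator by $\mathcal T_Rg(x)=\min_{x'}\{g(x')+(x-x')^2/(2R)\}$.

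**Lemma 4.2.** *For admissible $R$ and $t\le T$,*
$$\Big\|\varphi(t)-\mathcal T_R\varphi(t-R)-\int_{t-R}^tf(s)\,ds\Big\|_{L^\infty}\le CR\big(R^{-1/5}+(\delta R/L)^{1/4}\big).$$

*Proof.* Translate the point under consideration to $(0,0)$. Subtract $f(t,0)$ from $f$, and subtract $\mathcal T_R\varphi(-R)(0)+\int_{-R}^tf(s,0)\,ds$ from $\varphi$. Equations (2.6) and (4.5) are preserved, and now
$$|f|\le\min(1,\delta|x|/L),\qquad\varphi(-R,x)\ge-x^2/(2R).$$
Equality holds in the second inequality at some $x_1$, and $|x_1|\le R$ because $|\gamma|\le1$. We must estimate $\varphi(0,0)$.

A superscript $(r)$ will denote mollification in $x$ at scale $r$. We have $|\varphi^{(r)}-\varphi|\le r$. By (2.6) and (4.2), $|\varphi^{(1)}_t|\le C$. Hence
$$|\varphi(t,x)-\varphi(s,x)|\le C(1+|t-s|). \tag{4.6}$$

*Upper bound.* By Jensen's inequality,
$$\varphi^{(r)}_t+\tfrac12(\varphi^{(r)}_x)^2\le f^{(r)}+e^{(r)} .$$
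Along the segment from $(-R,x_1)$ to $(0,0)$, the time derivative of $\varphi^{(r)}$ is therefore at most $x_1^2/(2R^2)+f^{(r)}+e^{(r)}$. For $r\le R$, Lemma 4.1 bounds the integral of $|e^{(r)}|$ along this segment by $Cr^{-1}(rR)^{1/2}R^{1/2}$. Thus
$$\varphi(0,0)\le2r+CRr^{-1/2}+C\delta R^2/L .$$
The choice $r=R^{2/3}$ gives the required upper bound.

*Lower bound.* For $-R\le t<0$, put
$$\theta=\Big(\frac{x^2}{2t}-\varphi\Big)_+,\qquad k=\frac xt,\qquad d=\gamma-k .$$
Then $\theta(-R,\cdot)=0$. Let $-\tau$ be the first time in $[-R,-1]$ at which $\max_x\theta=|t|$, and put $\tau=1$ if there is no such time.

On $[-R,-\tau]$ we have $\theta\le|t|$, so $\varphi(t,0)\ge-|t|$. By (4.6),
$$\varphi(0,0)\ge-C\tau .$$
It remains to bound $\tau$ when $\max_x\theta(-\tau,x)=\tau$.

For $t\le-\tau$, on the support of $\theta$ we have $x^2/(2|t|)\le|t|+|x|$. Hence $|x|\le3|t|$ and $|d|\le4$ there. Where $\theta>0$, equation (4.5) gives
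$$\theta_x=-d,\qquad\theta_t+k\theta_x=\tfrac12d^2-e-f,$$
$$(\tfrac12d^2)_t+(\tfrac12kd^2+\tfrac13d^3)_x+\frac{d^2}{2t}=d\,(e+f)_x .$$
Consequently $I(t)=\frac12\int\theta^2d^2\,dx$ satisfies
$$I'-\frac I{|t|}=-\frac16\int\theta d^4-\int\theta^2\gamma_xe+\int\Big(\theta d^2+\frac{\theta^2}t\Big)e+\int(\theta^2d\,f_x-\theta d^2f).$$
The first term on the right is nonpositive. In the third term, $|\theta d^2+\theta^2/t|\le17\theta$. The last integrand is at most $C\delta R^2/L$. Multiply by $|t|$, integrate over $[-R,-\tau]$, and use Young's inequality:
$$\tau I(-\tau)\le\iint|t|\theta^2\big(CE^2-\tfrac12\gamma_x^2\big)+CR^3+C\delta R^5/L. \tag{4.7}$$

Now apply (4.4), with final time $-\tau$, to
$$\chi=\Big(\frac{|t|}R\Big)^{1/2}\Big(\frac{x^2}{2t}-\varphi^{(1)}-1\Big)_+ ,$$
extended by zero for $t<-R$. The second factor lies between $\theta-2$ and $\theta$. The function $\chi$ is $C$-Lipschitz, because $|k|\le3$, $\theta\le|t|$ and $|\varphi^{(1)}_t|\le C$ on its support. Also
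$$\chi^2\le\frac{|t|}R\theta^2\le2\chi^2+8\cdot\mathbf 1_{\{\theta>0\}} .$$
Therefore (4.4) and Lemma 4.1 give
$$\iint|t|\theta^2E^2\le\frac C\lambda\iint|t|\theta^2\gamma_x^2+CR^{16/5}.$$
For large $\lambda$, inequality (4.7) becomes $\tau I(-\tau)\le CR^{16/5}+C\delta R^5/L$.

At time $-\tau$, the support of $\theta$ has length at most $6\tau$. Hence
$$\tau^4=\max\theta^4\le\Big(\int|\theta\theta_x|\,dx\Big)^2\le12\,\tau I(-\tau).$$
This is the required bound for $\tau$. □

**Lemma 4.3.** *For $t\le T$ and $1\le h\le L$,*
$$\varphi(x+h)+\varphi(x-h)-2\varphi(x)\le Ch\,\mu(h),\qquad\mu(h)=h^{-1/20}+(\delta h/L)^{1/20}.$$

*Proof.* Let $a=\min(h,L/(\delta h))^{1/20}\ge1$ and $R=ah$. Then $R\le h^{21/20}$ and $\delta R/L\le a^{-19}$, so $R$ is admissible.

The second difference of $\mathcal T_R\varphi(t-R)$ is at most $h^2/R=h/a$. That of $\int_{t-R}^tf$ is at most $2h\delta R/L\le2h/a$. The error in Lemma 4.2 is at most $Ch(a^{4/5-4}+a^{1-19/4})\le Ch/a$. Finally, $1/a\le\mu(h)$. □

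We now remove assumption (4.1).

**Lemma 4.4.** *There are absolute constants $\delta,\lambda,L_0,Q_*$ with the following property. If $L\ge L_0$, $|f_x|\le\delta/L$, and $Q(t)\ge Q_*$ for $t\le T$, then (4.1) holds, and $q\ge Q-C$ for $t\le T$.*

*Proof.* We first assume (4.1) and improve both of its inequalities.

*The normal velocity.* Apply (2.8) to $\varphi$. We have $\varphi/L\ge Q-1$. The second difference of $\varphi$ is bounded above by:

- $Ch^{3/2}$ for $h\le1$, by (4.3);
- $Ch\mu(h)$ for $1\le h\le L$, by Lemma 4.3;
- $2L$ for $h\ge L$, by periodicity.

Since $\int_1^L\mu(h)\,dh/h\le C$, we obtain $-\partial_yP\varphi\ge Q-C$ on $y=0$. The function $-\partial_yP\varphi$ is harmonic, periodic, and has zero normal derivative on $y=L$. The bound therefore holds throughout $\Omega_L$. By (4.2),
$$q\ge Q-C_1 \tag{4.8}$$
with an absolute constant $C_1$.

*Averages of $\gamma$.* Put $s_h^\pm(x)=(\varphi(x\pm h)-\varphi(x))/h$. Then $s_L^\pm=0$. Lemma 4.3 gives $s_h^\pm\ge s_{2h}^\pm-C\mu(h)$. Summing over dyadic scales and using both signs, we get
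$$\Big|\frac1h\int_x^{x+h}\gamma\Big|\le C(h^{-1/20}+\delta^{1/20})\qquad\text{for }h=2^{-j}L\ge1 .$$
Fix $\delta$ small and $h_0$ large so that the right-hand side is at most $\frac12$ for $h\ge h_0$. If $L\ge h_0$, one of these dyadic scales lies in $[h_0,2h_0]$.

*Pointwise values of $\gamma$.* We claim that (4.1) implies $|\gamma|<1$ when $\lambda$ and $L$ are large enough. Otherwise, after translation, there are solutions satisfying (4.1) for $t\le0$, with $\lambda_n,L_n\to\infty$ and $|\gamma_n(0,0)|=1$.

By (4.3), a subsequence of $\gamma_n$ converges locally uniformly. By Lemma 4.1, $E_n\to0$ in $L^2_{\rm loc}$. The limit is thus a bounded solution of
$$\gamma_t+\gamma\gamma_x=\gamma_{xx}\qquad\text{on }(-\infty,0]\times\mathbb R .$$
Oleinik's inequality $\gamma_x(t,\cdot)\le1/(t-s)$, with $s\to-\infty$, shows that $\gamma(0,\cdot)$ is nonincreasing. For some $h\in[h_0,2h_0]$, its averages over all intervals of length $h$ have modulus at most $\frac12$. Hence $|\gamma(0,0)|\le\frac12$, a contradiction.

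Fix $\lambda$ and $L_0$ as in the claim, and put $Q_*=4\lambda+C_1+1$. The inequalities (4.1) are strict for $t\le0$. We have shown that they remain strict for as long as they hold and $Q\ge Q_*$. By continuity, they hold up to time $T$. □

We return to the original variables.

**Theorem 4.1.** *There are absolute constants $A,C$ with the following property. Let $M\ge\sqrt S+\nu$, and suppose that the solution of (1.1) satisfies $Q(t)\ge AM$ for $t\le T$. Then, for $t\le T$,*
$$|\varphi_x|+|u|\le CM,\qquad q\ge Q-CM,\qquad|z-\nabla P\varphi|\le\frac{CM\nu}{\nu+My}.$$

*Proof.* Put $a_0=\max(\delta^{-1/2},L_0)$ and $A=a_0Q_*$. Rescale with velocity unit $m=a_0M$. Then Lemma 4.4 applies, and the estimates follow from (4.1), (4.2) and (4.8). □

## 5. Limit of vanishing viscosity

We add a superscript $\nu$ to quantities belonging to (1.1). With $\varphi^0$ from (1.2), set
$$z^0=\nabla P\varphi^0,\qquad p^0=-P\varphi^0_t-\tfrac12|z^0|^2 .$$

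**Theorem 5.1.** *Suppose that $Q^0(t)>A\sqrt S$ for $0\le t\le T$. Then there is $C'=C'(f,Q_0,T)$ such that, for all sufficiently small $\nu$,*
$$\sup_{t\le T}\|\varphi^\nu-\varphi^0\|_{L^\infty(\mathbb T)}\le C'\nu^{1/9},\qquad\sup_{t\le T}\|z^\nu-z^0\|_{L^2(\Omega)}\le C'\nu^{1/18}. \tag{5.1}$$
*The pair $(z^0,p^0)$ solves the Euler equations and satisfies the inlet conditions of (1.1). Almost everywhere on the outlet,*
$$u^0=\varphi_x^0,\qquad p^0+\tfrac12(z_n^0)^2=-f. \tag{5.2}$$
*For every $r\in L^2((0,T)\times\mathbb T)$, we have $J^\nu\to\int_0^T\!\int_{\mathbb T}rz_n^0$. Moreover,*
$$\nu\int_0^T\|\nabla z^\nu\|_{L^2}^2\,dt\longrightarrow\frac12\int_0^T\!\!\int_{\mathbb T}z_n^0(\varphi_x^0)^2\,dx\,dt. \tag{5.3}$$

*Proof.* Choose $M>\sqrt S$ with $AM<\min_{[0,T]}Q^0$, and let $\nu\le M-\sqrt S$. Let $T_\nu\le T$ be the largest time up to which $Q^\nu\ge AM$. Put $s=\nu^{4/9}$.

In the units used in the proof of Theorem 4.1, the time $s$ corresponds to $R=m^2\nu^{-5/9}$. This is admissible for small $\nu$. For $t\le T_\nu$, Lemma 4.2 gives
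$$\Big\|\varphi^\nu(t)-\mathcal T_s\varphi^\nu(t-s)-\int_{t-s}^tf\Big\|_{L^\infty}\le C's\big((\nu/s)^{1/5}+s^{1/4}\big)=2C's\,\nu^{1/9}.$$

Minimizers in (1.2) satisfy $\ddot\xi=f_x$ and $\dot\xi(0)=0$, so their speed is at most $ST$. Also $|\varphi^0_x|\le ST$, so the segments minimizing $\mathcal T_s\varphi^0$ obey the same speed bound. By dynamic programming, $\varphi^0$ satisfies the preceding inequality with right-hand side $S^2Ts^2$.

The operator $\mathcal T_s$ does not increase distances in $L^\infty$, and $\varphi^\nu=\varphi^0$ for $t\le0$. Iterating at most $1+T/s$ times proves the first estimate in (5.1) up to time $T_\nu$. In particular $Q^\nu(T_\nu)>AM$ for small $\nu$, so $T_\nu=T$.

Theorem 4.1 gives $\|z^\nu-\nabla P\varphi^\nu\|_{L^2}\le C\sqrt{M\nu}$. Fourier series give
$$\|\nabla Pg\|_{L^2(\Omega)}^2\le C\|g\|_{L^2(\mathbb T)}\|g\|_{H^1(\mathbb T)} .$$
Take $g=\varphi^\nu-\varphi^0$, which is uniformly Lipschitz in $x$. This proves the second estimate in (5.1).

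The potential flow $(z^0,p^0)$ solves the Euler equations by Bernoulli's identity. Its boundary values follow from those of $P$ and from the equation $\varphi^0_t=f-\frac12(\varphi^0_x)^2$, which holds almost everywhere. This gives the inlet conditions and (5.2).

By Theorem 4.1, the outlet traces $z_n^\nu$ are bounded in $L^\infty(0,T;L^2(\mathbb T))$. By (5.1) and $\operatorname{div}z^\nu=0$, they converge to $z_n^0$ in $L^\infty(0,T;H^{-1/2}(\mathbb T))$. They therefore converge weakly in $L^2$, and $J^\nu$ converges.

Finally, $\varphi^0$ is Lipschitz in $(t,x)$, so
$$\tfrac12\tfrac d{dt}\|z^0\|_{L^2}^2=\int_{\mathbb T}z_n^0\varphi_t^0\,dx=\int_{\mathbb T}z_n^0\big(f-\tfrac12(\varphi_x^0)^2\big)dx .$$
Integrate in time and compare with the limit of (2.1). This proves (5.3). □

We do not claim that the exponents in (5.1) are optimal.

**Corollary 5.1.** *Let $f\ge0$ and $Q_0>A\sqrt S$. Then Theorem 5.1 applies for every $T$. If moreover $f=f_\infty(x)$ for $t\ge1$, then*
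$$Q^0(t)=t\min f_\infty+O(1)\qquad(t\to\infty).$$
*If in addition $f$ is even in $x$ and $f_\infty(0)>\min f_\infty$, then for all large $t$ the slip $\varphi^0_x(t,\cdot)$ jumps at $x=0$, and $z^0(t)$ is unbounded.*

*Proof.* Since $f\ge0$, formula (1.2) gives $\varphi^0\ge Q_0$. This proves the first assertion.

The same formula gives $\varphi^0\ge t\min f_\infty-O(1)$. For the reverse bound, use a path that rests at a minimum point of $f_\infty$ until time $t-1$. Thus $\varphi^0=t\min f_\infty+O(1)$, uniformly in $x$.

In the even case, suppose that $\varphi^0(t,\cdot)$ is differentiable at $0$. A minimizer ending at $0$ then has final velocity $\varphi_x^0(t,0)=0$. Since $f_x(s,0)=0$, this minimizer is identically zero. Hence $\varphi^0(t,0)=tf_\infty(0)+O(1)$, which is impossible for large $t$.

The function $\varphi^0(t,\cdot)$ is semiconcave [12], so its derivative has a jump at $0$. Up to a bounded term, $\partial_yP\varphi^0$ is a conjugate Poisson integral of $\varphi^0_x$. Such an integral diverges logarithmically at a jump. □

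## 6. Growth of the flux at fixed viscosity

Fix $\nu>0$, and let $f=f_\infty(x)$ for $t\ge1$. Denote by $\mathcal E_\nu$ the lowest eigenvalue of $-2\nu^2\partial_x^2+f_\infty$ on $\mathbb T$.

Put $M=\sqrt S+\nu$. Call a solution *fast up to time $t$* if $Q\ge AM$ on $(-\infty,t]$. All estimates of Sections 3 and 4 then apply, in units that do not depend on $Q_0$. In particular, (2.6) and (4.2) give
$$|Q'|\le C_2=C_2(f,\nu). \tag{6.1}$$

**Lemma 6.1.** *Let $z_n$ be solutions of (1.1), possibly with different initial fluxes, that are fast up to times $t_n\to\infty$. If $Q_n(t_n)\to\infty$, then*
$$Q_n(t_n)-Q_n(t_n-1)\to\mathcal E_\nu .$$

*Proof.* Translate $t_n$ to $0$. By (6.1) and Theorem 4.1, $\min q_n\to\infty$ on every bounded interval of times $t\le0$.

We first work in the units of Section 3. Fix $y_0\in(0,L)$ and $a,s>0$. For large $n$, we have $q_n\ge a$ on $[-s,0]$. There both $e^{-a(y-y_0)}$ and $e^{-(t+s)-2y}$ are supersolutions of (2.3), including its inlet condition. Lemma 3.1 and comparison in $y\ge y_0$ give
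$$|\omega_n|\le C(y_0)\big(e^{-a(y-y_0)}+e^{-(t+s)-2y}\big).$$
Hence $|G_n(t,x,y_0)|\le C(y_0)(a^{-1}+e^{-(t+s)})$.

Since $a$ and $s$ are arbitrary, $G_n(\cdot,\cdot,y_0)\to0$ locally uniformly. By Lemma 3.1 and dominated convergence, the same is true of $\int e^yG_n^2\,dy$. Lemmas 3.2 and 4.1 bound $D_n$ in $L^1_{\rm loc}$. Thus (3.5) gives $E_n\to0$ in $L^2_{\rm loc}$.

Return to the original units. By (4.3) and (6.1), along a subsequence the functions $\varphi_n-Q_n(0)$ and their $x$-derivatives converge locally uniformly. The limit solves
$$\varphi_t+\tfrac12\varphi_x^2=\nu\varphi_{xx}+f_\infty\qquad\text{on }(-\infty,0]\times\mathbb T .$$
Its Cole–Hopf transform $Z=e^{-\varphi/(2\nu)}>0$ satisfies
$$2\nu Z_t=2\nu^2Z_{xx}-f_\infty Z .$$

Let $\psi_j$ be the eigenfunctions of $-2\nu^2\partial_x^2+f_\infty$, with eigenvalues $\mathcal E^{(j)}$ and with $\psi_1>0$. Then $(Z,\psi_j)=c_j\exp(-\mathcal E^{(j)}t/(2\nu))$. Positivity of $Z$ gives
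$$|(Z,\psi_j)|\le\|\psi_j/\psi_1\|_{L^\infty}(Z,\psi_1).$$
The lowest eigenvalue is simple, so letting $t\to-\infty$ shows that $c_j=0$ for $j>1$. Therefore
$$\varphi=\mathcal E_\nu t-2\nu\log\psi_1+\text{const}.$$
Taking means in $x$ proves the assertion along the subsequence. Every subsequence has such a further subsequence, so the lemma follows. □

**Theorem 6.1.** *Let $\nu>0$ and $f=f_\infty(x)$ for $t\ge1$, and suppose that $\mathcal E_\nu>0$. If $Q_0$ is sufficiently large, depending on $f$ and $\nu$, then*
$$\lim_{t\to\infty}\frac{Q(t)}t=\mathcal E_\nu=\min_{\|\psi\|_{L^2}=1}\int_{\mathbb T}\big(2\nu^2\psi_x^2+f_\infty\psi^2\big)dx .$$

*Proof.* By Lemma 6.1, there is $B\ge\max(1,AM)$, independent of $Q_0$, such that
$$Q(t)-Q(t-1)\ge\mathcal E_\nu/2 \tag{6.2}$$
whenever $t\ge B$, $Q(t)\ge B$, and the solution is fast up to time $t$.

Let $Q_0>(1+C_2)B$. Suppose that $Q$ first reaches the value $B$ at time $t$. Then $t>B$ by (6.1), and (6.2) gives $Q(t-1)<B$, a contradiction. So the solution is fast for all time.

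Now (6.2) holds for all $t\ge B$, and hence $Q(t)\to\infty$. Lemma 6.1 gives $Q(t)-Q(t-1)\to\mathcal E_\nu$. Summing these increments proves the theorem. □

**Remark.** Consider minimizing the growth rate of the flux under box constraints of the type used in [1], namely $0<\alpha\le f_\infty\le\beta$. For the Stokes system the rate is $\int f_\infty$. A nearly optimal control must then be close to $\alpha$ on most of the outlet.

For (1.1), with initial flux large enough for Theorem 6.1, it suffices to act on a short arc when $\nu$ is small. Suppose that $f_\infty=\alpha$ on an arc of length $\ell$. Taking $\psi$ to be a sine supported on that arc gives
$$\alpha\le\mathcal E_\nu\le\alpha+2\pi^2\nu^2/\ell^2 ,$$
whatever admissible values the control takes elsewhere.
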